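\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dynamical Systems for Nonconvex Quadratic Programs\\ with a Convex Polynomial Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projected dynamical system of an indefinite quadratic program whose feasible set, possibly unbounded, is given by linear inequalities and one convex polynomial inequality of any degree. For all parameters and all initial points, feasible or not, either the objective tends to $-\infty$ along the trajectory, or the trajectory has finite length and converges to a Karush-Kuhn-Tucker point. An example shows that this fails with two convex quadratic constraints, even when the program has a unique solution. For linear constraints the convergence is exponential, and we determine the optimal exponent. These results answer a question of Thieu and a question of Pappalardo, Thieu, and Yen.
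\end{abstract}

\section{Introduction}\label{S1}

The subject of this paper is the \textit{indefinite quadratic program}
\begin{equation}\label{QP}
\min\Big\{f(x)=\frac12x^\top Qx+q^\top x \;\Big|\; Ax\ge b,\ g(x)\le 0\Big\}.
\end{equation}
Here $Q\in\R^{n\times n}$ is symmetric, $A\in\R^{m\times n}$, $q\in\R^n$, $b\in\R^m$, and $g:\R^n\to\R$ is a convex polynomial. The feasible set $C$ is assumed to be nonempty, and $C_*$ denotes the set of Karush-Kuhn-Tucker (KKT) points. Taking $g\equiv0$ gives the linearly constrained problem. Given $\rho>0$ and $\eta>0$, we associate with~\eqref{QP} the system
\begin{equation}\label{DS}
\dot x(t)=\frac1\eta\Big[P_C\Big(x(t)-\frac1\rho\big(Qx(t)+q\big)\Big)-x(t)\Big],\qquad x(0)=x^0,
\end{equation}
where $P_C$ is the metric projection onto $C$.

For linear constraints, the corresponding discrete methods are well understood. Luo and Tseng~\cite{LT} derived linear convergence of splitting methods from a local error bound. With that bound, Tuan~\cite{Tuan} and Cuong, Lim, and Yen~\cite{CLY} proved linear convergence of the projection and proximal DC (difference-of-convex) algorithms on every solvable problem. For nonlinear constraints, even the existence of solutions is delicate. Luo and Zhang~\cite{LZ} showed that a finite infimum is attained when one convex quadratic constraint is added to the linear ones, but need not be attained when two are added. Existence results involving convex polynomials can be found in~\cite{BK,FWext}.

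For convex objectives, system~\eqref{DS} was analyzed by Antipin~\cite{Antipin} and Bolte~\cite{Bolte}. For nonconvex objectives, Bo\c{t} and Csetnek~\cite{BC} proved convergence of forward-backward trajectories under the Kurdyka-\L ojasiewicz property and a step size restriction, and Niu~\cite{Niu} treated a continuous DC algorithm. These nonconvex results concern \textit{bounded} trajectories. Gradient trajectories of polynomials that are bounded below can escape to infinity; see~\cite{Gr,DJK} for the behavior of escaping trajectories.

Pappalardo, Thieu, and Yen~\cite[Question~2]{PTY} asked whether the trajectories of~\eqref{DS}, and of a proximal variant, converge to KKT points whenever a quadratic function attains its minimum on a closed convex set $C$. The closest result to ours is the main theorem of Thieu~\cite[Theorem~5]{Thieu}. It assumes that $C$ is polyhedral, $f$ is bounded below on $C$, and $x^0\in C$, and it concludes that the distance from $x(t)$ to one connected component of $C_*$ tends to zero. This gives convergence to a point when $C_*$ is finite. Whether the trajectory always has a cluster point is left open in~\cite[Question~1]{Thieu}.

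We strengthen that conclusion and weaken all three assumptions. Theorem~\ref{main} shows that, for every problem~\eqref{QP} and every $x^0\in\R^n$, the trajectory has finite length and converges to a KKT point unless $f(x(t))\to-\infty$. The Luo-Tseng error bound, on which~\cite{Thieu} relies, is false in this setting. We replace it by a weighted, one-sided \L ojasiewicz inequality that needs no compactness (Theorem~\ref{Loj}). Example~\ref{ex1} shows that a second nonlinear constraint cannot be allowed. Thus the question in~\cite{PTY} has a positive answer for~\eqref{QP} and a negative answer in general.

For polyhedral $C$, exponential convergence at some rate is the continuous analogue of the results in~\cite{LT,Tuan}. Theorem~\ref{rate} identifies the optimal exponent in terms of the eigenvalues of $Q$ on the faces of $C$. Spectral rate formulas are known for projected gradient iterations when the projection is differentiable at the relevant point; see, e.g.,~\cite{VR}. We need no such assumption, and the limit need be neither isolated nor a local minimizer.

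Section~\ref{S2} collects the tools. The convergence theorems are proved in Section~\ref{S3}, two examples showing their limits are given in Section~\ref{S4}, and Section~\ref{S5} lists some remaining questions.

\section{Preliminaries}\label{S2}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $d(x,\Omega)$ for the distance from $x$ to a set $\Omega$. The tangent and normal cones of $C$ at $x$ are $T_C(x)$ and $N_C(x)$.

\begin{definition}
As in~\cite{PTY}, a point $x\in C$ is called a \textit{KKT point} if $\ip{\nabla f(x)}{y-x}\ge0$ for all $y\in C$.
\end{definition}

The right-hand side of~\eqref{DS} is globally Lipschitz, so every $x^0\in\R^n$ determines a unique $C^1$ trajectory on $[0,+\infty)$. The equilibria are exactly the KKT points. In particular, the limit of a convergent trajectory lies in $C_*$.

Dividing $f$ by $\rho$ and rescaling time reduces~\eqref{DS} to the case $\rho=\eta=1$. \textit{This normalization is used in all lemmas and proofs.} Define the residual and Fukushima's regularized gap function~\cite{Fu} by
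\[
r(x)=P_C\big(x-\nabla f(x)\big)-x,\qquad
G(x)=\max_{y\in C}\Big\{\ip{\nabla f(x)}{x-y}-\frac12\|x-y\|^2\Big\}.
\]
The maximum is attained at $y=x+r(x)$, and $-r(x)-\nabla f(x)\in N_C(x+r(x))$. Hence
\begin{equation}\label{gap}
G(x)=-\ip{\nabla f(x)}{r(x)}-\frac12\|r(x)\|^2\ge\frac12\|r(x)\|^2\qquad(x\in C).
\end{equation}
So $G$ is continuous, and its zeros in $C$ are the KKT points.

The following two facts about polyhedra are needed only for the exponential rate.

\begin{lemma}\label{poly}
Let $C$ be polyhedral.
\begin{itemize}
\item[{\rm(a)}] {\rm(See~\cite{LT} and~\cite[Lemma~2.1]{Tuan})} If $C_*\ne\emptyset$, there are $\varepsilon,\ell>0$ such that $d(x,C_*)\le\ell\|r(x)\|$ whenever $x\in C$ and $\|r(x)\|<\varepsilon$.
\item[{\rm(b)}] {\rm(See~\cite[Theorem~4.1.1]{FP})} If $\bar x=P_C(\bar z)$ and $K=T_C(\bar x)\cap(\bar z-\bar x)^\perp$, then $P_C(\bar z+h)=\bar x+P_K(h)$ for all $h$ near $0$.
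\end{itemize}
\end{lemma}

We use standard properties of semialgebraic sets~\cite{BCR,DM}. Sets and maps defined from semialgebraic data by first-order formulas, such as $r$ and $G$, are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, by Puiseux expansion, a semialgebraic curve $p:(s_0,+\infty)\to\R^n$ is $C^1$ for large $s$, and either it vanishes for large $s$ or
\begin{equation}\label{puiseux}
p(s)=s^\alpha\big(d+o(1)\big),\qquad p'(s)=s^{\alpha-1}\big(\alpha d+o(1)\big)\qquad(s\to+\infty)
\end{equation}
for some $\alpha\in\mathbb Q$ and $d\ne0$. In particular, $p'(s)=o(1/s)$ if $p$ is bounded.

Properties of convex polynomials like the next ones are familiar in existence theory (cf.~\cite{BK,FWext}). We prove the versions that we need.

\begin{lemma}\label{cvx}
Let $h$ be a convex polynomial on $\R^n$.
\begin{itemize}
\item[{\rm(a)}] If $\tau\mapsto h(y+\tau d)$ is bounded above on $[0,+\infty)$ for some $y$, then $\ip{\nabla h(\cdot)}{d}$ is a nonpositive constant.
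\item[{\rm(b)}] There is $\kappa>0$ such that $\|\nabla h(x)\|\le\kappa(1+\|x\|+|h(x)|)$ for all $x$.
\item[{\rm(c)}] If $\|x^k\|\to+\infty$, $x^k/\|x^k\|\to d$, and $h(x^k)/\|x^k\|^2$ is bounded above, then $\ip{\nabla h(\cdot)}{d}$ is an affine function.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\beta(x)=\ip{\nabla h(x)}{d}$. If $h+\tau\beta$ is convex for every $\tau\in\R$, then both $\beta$ and $-\beta$ are convex, so $\beta$ is affine. We use this observation twice.

In~(a), every $x$ satisfies $h(x+\tau d)\le\frac12h(2x-y)+\frac12h(y+2\tau d)$. A convex polynomial of one variable that is bounded above on $[0,+\infty)$ is affine and nonincreasing. Thus $h(x+\tau d)=h(x)+\tau\beta(x)$ for all $\tau\in\R$, with $\beta\le0$. By the observation, $\beta$ is affine, and hence constant.

For~(b) and~(c), we may subtract an affine function and assume that $h\ge0=h(0)$. Let $h_j$ be the homogeneous part of $h$ of degree $j$. We have $0\le\sum_j\tau^jh_j(x)\le h(x)$ for $\tau\in[0,1]$. All norms on the univariate polynomials of degree at most $\deg h$ are equivalent, so there are constants $\kappa_0,\kappa_1$ with
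\begin{equation}\label{hom}
|h_j(x)|\le\kappa_0h(x)\quad\text{and}\quad h(2x)\le\kappa_1h(x)\qquad\text{for all }x\text{ and }j.
\end{equation}
For a unit vector $e$, we get $\ip{\nabla h(x)}{e}\le h(x+e)\le\frac12\kappa_1h(x)+\frac12h(2e)$. This proves~(b).

Under the hypotheses of~(c), the first inequality in~\eqref{hom} gives $h_j(d)=0$ for $j\ge3$. Therefore
\[
0\le h(x+\tau d)\le\tfrac12h(2x)+\tfrac12h(2\tau d)=\tfrac12h(2x)+2h_2(d)\tau^2 .
\]
It follows that $h(x+\tau d)=h(x)+\tau\beta(x)+\tau^2\omega(x)$, where the polynomial $\omega$ takes values in $[0,2h_2(d)]$. So $\omega$ is constant, and the observation shows that $\beta$ is affine.
\end{proof}

\section{Main Results}\label{S3}

We begin with the convergence theorem.

\begin{theorem}\label{main}
For any problem~\eqref{QP}, any $\rho,\eta>0$, and any $x^0\in\R^n$, the trajectory of~\eqref{DS} has exactly one of the following properties.
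\begin{itemize}
\item[{\rm(a)}] It has finite length and converges to a point $\bar x\in C_*$, and $\|x(t)-\bar x\|=O(t^{-\sigma})$ for some $\sigma>0$.
\item[{\rm(b)}] $f(x(t))\to-\infty$ as $t\to+\infty$.
\end{itemize}
If $f$ is bounded below on $C$, then {\rm(a)} holds.
\end{theorem}

The proof requires three auxiliary results. The first supplies a Lyapunov function, also for infeasible initial points.

\begin{lemma}\label{energy}
Let $C$ be any nonempty closed convex set and let $x(\cdot)$ solve~\eqref{DS}. Put $a=x^0-P_C(x^0)$ and $w(t)=x(t)-e^{-t}a$. Then $w(t)\in C$ for all $t\ge0$, and
\begin{equation}\label{descent}
\frac{d}{dt}f(w)\le-G(w)-\frac12\|\dot w\|^2+e^{-2t}\|(I-Q)a\|^2 .
\end{equation}
Consequently, with $M=\frac12(1+\|(I-Q)a\|^2)$, the function $H(t)=f(w(t))+Me^{-2t}$ satisfies
\begin{equation}\label{lyap}
-\dot H\ge S^2,\qquad\text{where}\quad S:=\Big(G(w)+\frac12\|\dot w\|^2+e^{-2t}\Big)^{1/2}.
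\end{equation}
\end{lemma}

\begin{proof}
With $\zeta=e^{-t}(I-Q)a$, the system reads $\dot w+w=P_C(w-\nabla f(w)+\zeta)$. Hence
\[
w(t)=e^{-t}P_C(x^0)+\int_0^te^{\tau-t}\big(\dot w(\tau)+w(\tau)\big)\,d\tau
\]
is an average of points of $C$, and so it lies in $C$. The vector $\dot w$ minimizes $v\mapsto\ip{\nabla f(w)-\zeta}{v}+\frac12\|v\|^2$ over $C-w$. Comparison with $v=r(w)$ gives
\[
\ip{\nabla f(w)}{\dot w}+\frac12\|\dot w\|^2\le-G(w)+\ip{\zeta}{\dot w-r(w)}.
\]
Since $P_C$ is nonexpansive, $\|\dot w-r(w)\|\le\|\zeta\|$. This yields~\eqref{descent}, and~\eqref{lyap} follows.
\end{proof}

The second result will be applied to a Lagrangian of~\eqref{QP}.

\begin{lemma}\label{lagr}
Let $\Phi$ be the sum of a convex polynomial $h$ and a polynomial of degree at most two on $\R^n$. If a semialgebraic curve $p$ satisfies $\nabla\Phi(p(s))=O(1/s)$ as $s\to+\infty$, then $\frac{d}{ds}\Phi(p(s))=o(s^{-2})$.
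\end{lemma}

\begin{proof}
Let $E$ be the linear subspace of all $d$ for which $\ip{\nabla h(\cdot)}{d}$ is affine, and let $\pi$ be the orthogonal projection onto $E^\perp$. The polynomial
\[
h(x)-h(\pi x)=\int_0^1\big\langle\nabla h\big(\pi x+\tau(x-\pi x)\big),x-\pi x\big\rangle\,d\tau
\]
has degree at most two. So $\Phi=h\circ\pi+\chi$ with $\deg\chi\le2$. Let $B$ be the Hessian of $\chi$ and put $u(s)=\pi p(s)$. Then
\begin{equation}\label{split}
\nabla\Phi(p)=\pi\nabla h(u)+\nabla\chi(p).
\end{equation}

We first show that $u$ is bounded. By~\eqref{split}, $(I-\pi)Bp$ is bounded, so $p$ stays within a bounded distance of the subspace $Z=\ker\big((I-\pi)B\big)$. Thus there is a bounded function $y(s)$ with $u-y\in\pi Z$. Using a linear right inverse of $\pi:Z\to\pi Z$, choose $z(s)\in Z$ with $\pi z=u-y$ and $\|z\|=O(1+\|u\|)$. Since $Bz\in E^\perp$ and $p-u\in E$, we have $\ip{\nabla\chi(p)}{z}=\ip{\nabla\chi(u)}{z}$. Convexity and~\eqref{split} now give
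\[
h(u)-h(y)\le\ip{\nabla h(u)}{\pi z}=\ip{\nabla\Phi(p)}{z}-\ip{\nabla\chi(u)}{z}=O(1+\|u\|^2).
\]
If $u$ were unbounded, Lemma~\ref{cvx}(c) would produce a unit vector in $E\cap E^\perp$. So $u$ is bounded.

By~\eqref{split}, $Bp$ is then bounded too. Put $N=\ker\pi\cap\ker B$. As $\pi p$ and $Bp$ are bounded, so is the orthogonal projection $\hat p$ of $p$ onto $N^\perp$. For $e\in N$, the function $\ip{\nabla\Phi(\cdot)}{e}$ is constant, and it is zero because $\nabla\Phi(p)\to0$. Therefore
\[
\frac{d}{ds}\Phi(p)=\ip{\nabla\Phi(p)}{\hat p'}=O(1/s)\cdot o(1/s).\qedhere
\]
\end{proof}

The third result is the central one. The weight $1+\|x\|$ in it comes from the theory of asymptotic critical values~\cite{KOS,Gr}. The idea of stepping back along an asymptotic direction, used in Step~3, is standard in existence theory~\cite{BT}.

\begin{theorem}\label{Loj}
For any problem~\eqref{QP} and any $c\in\R$, there exist $\varepsilon,\kappa>0$ and $\theta\in(\frac12,1)$ such that
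\begin{equation}\label{wL}
\big(f(x)-c\big)^\theta\le\kappa\,(1+\|x\|)\sqrt{G(x)}\qquad\text{for all }x\in C\text{ with }c<f(x)<c+\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
All statements involving $s$ are meant for large $s$.

\smallskip
\noindent\textsc{Step 1: Reduction to a curve.}
By semialgebraicity, the sets $X_s=\{x\in C\mid f(x)=c+1/s\}$ are either all empty or all nonempty. Only the second case needs attention. Consider the semialgebraic function
\[
\varphi(s)=\inf\big\{(1+\|x\|)\sqrt{G(x)}\;\big|\;x\in X_s\big\}.
\]
If $s\varphi(s)\to+\infty$, then~\eqref{puiseux} gives $\varphi(s)\ge s^{-\theta}$ for some $\theta\in(\frac12,1)$, and~\eqref{wL} follows. Otherwise $s\varphi(s)$ is bounded, and there is a semialgebraic curve $z(s)\in X_s$ with $(1+\|z\|)\sqrt{G(z)}=O(1/s)$. We shall show that no such curve exists.

Define
\[
p=z+r(z)\in C,\qquad \nu=-r(z)-\nabla f(z)\in N_C(p),\qquad \xi=\nabla f(p)+\nu=(Q-I)r(z).
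\]
By~\eqref{gap}, $\|r(z)\|^2\le2G(z)$ and $f(p)-f(z)=O(G(z))$. Hence
\begin{equation}\label{curve}
f(p)=c+\frac1s+O(s^{-2}),\qquad(1+\|p\|)\,\|\xi\|=O(1/s).
\end{equation}
Since $p$ is a $C^1$ curve in $C$, both $p'$ and $-p'$ belong to $T_C(p)$, and so $\ip{\nu}{p'}=0$. Applying~\eqref{puiseux} to $f(p)-c$, we obtain
\begin{equation}\label{deriv}
\ip{\xi}{p'}=\frac{d}{ds}f(p)=-\big(1+o(1)\big)s^{-2}.
\end{equation}

\smallskip
\noindent\textsc{Step 2: The asymptotic direction.}
If $p$ were bounded, we would have $\ip{\xi}{p'}=o(s^{-2})$, contrary to~\eqref{deriv}. So~\eqref{puiseux} holds with $\alpha>0$, and $d$ is a recession direction of $C$. From~\eqref{curve} we get
\begin{equation}\label{small}
\ip{Qd}{d}=0,\qquad\|\xi\|=O(s^{-1-\alpha}).
\end{equation}
Then $\ip{\xi}{p'}=\alpha s^{\alpha-1}\ip{\xi}{d}+o(s^{-2})$, and~\eqref{deriv} forces $\ip{\xi}{d}<0$.

Consider the affine function $\psi(y)=\ip{\nabla f(y)}{d}$. We claim that, for any fixed $y\in\R^n$,
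\begin{equation}\label{sign}
\ip{\nu(s)}{y-p(s)}\le0\ \text{ for all large }s\quad\Longrightarrow\quad\psi(y)\ge0 .
\end{equation}
Indeed, since $f$ is quadratic, the premise gives
\[
\ip{\nabla f(y)}{p-y}=2\big(f(p)-f(y)\big)-\ip{\nabla f(p)}{p-y}\ge2\big(f(p)-f(y)\big)-\ip{\xi}{p-y}.
\]
The right-hand side is bounded by~\eqref{curve}. Dividing by $s^\alpha$ and letting $s\to+\infty$ proves~\eqref{sign}. In particular, $\psi\ge0$ on $C$, and therefore
\begin{equation}\label{block}
\ip{\nu}{d}=\ip{\xi}{d}-\psi(p)<0 .
\end{equation}

\smallskip
\noindent\textsc{Step 3: A constant multiplier.}
By semialgebraicity, the index set $J$ of the linear constraints active at $p(s)$ does not depend on $s$. Put
\[
\mathcal A=\{y\mid A_Jy=b_J\},\qquad L=\ker A_J,\qquad C'=\{y\in\mathcal A\mid g(y)\le0\},
\]
with $\mathcal A=L=\R^n$ if $J=\emptyset$. Then $p(s)\in C'$ and $d\in L$. For $y\in C'$, the point $p+\tau(y-p)$ lies in $C$ for small $\tau>0$. Thus $\nu\in N_{C'}(p)$, and~\eqref{sign} shows that $\psi\ge0$ on $C'$.

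As $d$ is a recession direction of $C$, Lemma~\ref{cvx}(a) gives a constant $\gamma\ge0$ with
\begin{equation}\label{lin}
g(y+\tau d)=g(y)-\gamma\tau\qquad(y\in\R^n,\ \tau\in\R).
\end{equation}
If $\gamma=0$ or $g(p)<0$, then $p-\tau d\in C'$ for small $\tau>0$, which contradicts~\eqref{block}. Hence $\gamma>0$ and $g(p(s))=0$.

Now take any $y\in\mathcal A$. By~\eqref{lin}, $y+\tau d\in C'$ for large $\tau$. Since $\ip{Qd}{d}=0$, this yields $\psi(y)=\psi(y+\tau d)\ge0$. An affine function that is nonnegative on an affine space is constant there. So $\psi\equiv\gamma\lambda$ on $\mathcal A$ for some constant $\lambda\ge0$.

\smallskip
\noindent\textsc{Step 4: The contradiction.}
Fix $s$ and a unit vector $e\in L$. By~\eqref{lin}, the curve
\[
\tau\mapsto p+\tau e+\gamma^{-1}g(p+\tau e)\,d\qquad(\tau\in\R)
\]
lies in $C'$. At $\tau=0$ it passes through $p$ with velocity $\tilde e=e+\gamma^{-1}\ip{\nabla g(p)}{e}d$. So $\ip{\nu}{\tilde e}=0$, and
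\[
\ip{\xi}{\tilde e}=\ip{\nabla f(p)}{\tilde e}=\ip{\nabla f(p)+\lambda\nabla g(p)}{e}.
\]
Since $g(p)=0$, Lemma~\ref{cvx}(b) gives $\|\tilde e\|=O(s^\alpha)$ uniformly in $e$. In view of~\eqref{small}, the restriction $\Phi$ of $f+\lambda g$ to $\mathcal A$ satisfies $\nabla\Phi(p)=O(1/s)$. Lemma~\ref{lagr}, applied in orthonormal coordinates on $\mathcal A$, yields $\frac{d}{ds}\Phi(p)=o(s^{-2})$. But $\Phi(p)=f(p)$, so this contradicts~\eqref{deriv}.
\end{proof}

We can now run \L ojasiewicz's length argument~\cite{Lo}, first for the length element $\|dx\|/(1+\|x\|)$ and then for the Euclidean one.

\begin{proof}[Proof of Theorem~\ref{main}]
We use the notation of Lemma~\ref{energy}. The function $H$ decreases strictly to a limit $c\in[-\infty,+\infty)$. Since $w(t)\in C$, the limit is finite if $f$ is bounded below on $C$.

Suppose that $c=-\infty$. By~\eqref{lyap} and the Cauchy-Schwarz inequality,
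$\|w(t)-w(0)\|^2\le2t\,(H(0)-H(t))$. Hence
\[
f(x(t))=f(w(t))+O\big(e^{-t}(1+\|w(t)\|)\big)\le H(t)+O\big(1+\sqrt{H(0)-H(t)}\,\big),
\]
and~(b) holds.

Suppose now that $c$ is finite, so that $f(w(t))\to c$. Take $\theta$ from Theorem~\ref{Loj}. Below, $\kappa_1,\kappa_2,\kappa_3$ are positive constants. Since $e^{-2\theta t}\le e^{-t}\le S$, for large $t$ we have
\begin{equation}\label{HL}
(H-c)^\theta\le\max\{f(w)-c,0\}^\theta+(Me^{-2t})^\theta\le\kappa_1(1+\|w\|)\,S .
\end{equation}
Together with~\eqref{lyap}, this gives
\begin{equation}\label{length}
-\frac{d}{dt}(H-c)^{1-\theta}\ge\frac{1-\theta}{\kappa_1}\,\frac{S}{1+\|w\|}\ge\kappa_2\,\frac{\|\dot w\|}{1+\|w\|}.
\end{equation}
The last quotient is therefore integrable. It dominates the derivative of the locally Lipschitz function $\ln(1+\|w\|)$ almost everywhere, so $w$ is bounded.

Knowing this, we integrate~\eqref{length} again to obtain
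\[
\int_t^{+\infty}\|\dot w(\tau)\|\,d\tau=O\big((H(t)-c)^{1-\theta}\big).
\]
Thus $w$ and $x=w+e^{-t}a$ have finite length and converge to a common limit $\bar x\in C_*$. Finally,~\eqref{lyap} and~\eqref{HL} imply $\dot H\le-\kappa_3(H-c)^{2\theta}$ for large $t$. Hence $H(t)-c=O(t^{-1/(2\theta-1)})$, and~(a) holds with $\sigma=(1-\theta)/(2\theta-1)$. The two alternatives clearly exclude each other.
\end{proof}

The second dynamical system of~\cite{PTY} and the projection DC algorithm are covered as well.

\begin{corollary}\label{cor}
Consider any problem~\eqref{QP} and let $\rho,\eta>0$.
\begin{itemize}
\item[{\rm(a)}] Suppose that $Q+\rho I$ is positive definite, and let $F_C(u)$ be the minimizer of $f+\frac\rho2\|\cdot-u\|^2$ on $C$. Then Theorem~\ref{main} holds for the system $\dot x=\frac1\eta[F_C(x)-x]$.
\item[{\rm(b)}] Suppose that $\rho I-Q$ is positive semidefinite and $f$ is bounded below on $C$. Then, for any $x^0\in C$, the sequence $x^{k+1}=P_C\big(x^k-\frac1\rho(Qx^k+q)\big)$ converges to a KKT point.
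\end{itemize}
\end{corollary}

\begin{proof}
(a) With $R=(Q+\rho I)^{1/2}$, we have
\[
f(y)+\frac\rho2\|y-u\|^2=f(u)+\ip{\nabla f(u)}{y-u}+\frac12\|R(y-u)\|^2 .
\]
So $RF_C(u)=P_{RC}\big(Ru-\nabla\tilde f(Ru)\big)$, where $\tilde f=f\circ R^{-1}$. Hence $Rx(t)$ solves a system~\eqref{DS} for the problem of minimizing $\tilde f$ on $RC$, which is again of the form~\eqref{QP}.

(b) After normalization, $x^{k+1}=x^k+r(x^k)$ and $I-Q$ is positive semidefinite. So~\eqref{gap} gives $f(x^{k+1})\le f(x^k)-G(x^k)$. Let $c=\lim f(x^k)$ and $\delta_k=f(x^k)-c$. If some $\delta_k$ is zero, then $G(x^k)=0$ and the sequence stops at a KKT point. Otherwise, concavity,~\eqref{wL}, and~\eqref{gap} give, for large $k$,
\[
\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}\ge(1-\theta)\frac{G(x^k)}{\delta_k^\theta}\ge\frac{1-\theta}{\sqrt2\,\kappa}\,\frac{\|x^{k+1}-x^k\|}{1+\|x^k\|}.
\]
The last quotient is thus summable, and it dominates $\ln(1+\|x^{k+1}\|)-\ln(1+\|x^k\|)$. So the sequence is bounded, and then $\sum_k\|x^{k+1}-x^k\|<+\infty$. Its limit is a zero of $r$.
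\end{proof}

We turn to the rate of convergence under linear constraints, starting with homogeneous problems.

\begin{lemma}\label{cone}
Let $C$ be a polyhedral cone and $q=0$. For every $x^0\in\R^n$ there is $\varepsilon>0$ such that either $x(t)=v+O(e^{-\varepsilon t})$ with $v\in C_*$, or $\|x(t)\|\ge e^{\varepsilon t}$ for all large $t$.
\end{lemma}

\begin{proof}
Here $C_*$ is a closed cone containing $0$, $f$ vanishes on $C_*$, and $r$ is positively homogeneous. By scaling, the error bound in Lemma~\ref{poly}(a) holds on all of $C$. For $x\in C$, let $y$ be a nearest point of $C_*$. Then $\|x-y\|^2\le2\ell^2G(x)$ and
\[
f(x)=\ip{Qy}{x-y}+f(x-y)=\ip{Qx}{x-y}-f(x-y).
\]
Since $\ip{Qy}{x-y}\ge0$ and $\ip{Qx}{x-y}\le G(x)+\frac12\|x-y\|^2$, the function $|f|$ is at most a constant multiple of $G$ on $C$. By~\eqref{lyap}, there is $\beta>0$ with $\dot H\le-\beta|H|$.

If $H\ge0$ throughout, then $H(t)\le H(0)e^{-\beta t}$ and $\int_t^{t+1}\|\dot w\|\le\sqrt{2H(t)}$. Summing over consecutive unit intervals gives the first alternative. If $H(t_0)<0$ for some $t_0$, then
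\[
\tfrac12\|Q\|\,\|w(t)\|^2\ge-H(t)\ge|H(t_0)|e^{\beta(t-t_0)}\qquad(t\ge t_0),
\]
which gives the second.
\end{proof}

For a nonempty face $F$ of a polyhedron $C$, including $F=C$, let $L_F=\operatorname{span}(F-F)$. Denote by $\Sigma$ the finite set of all eigenvalues of the symmetric operators $P_{L_F}Q:L_F\to L_F$, and put
\[
\lambda_*=\min\big(\{\rho\}\cup\{\lambda\in\Sigma\mid\lambda>0\}\big).
\]
This number is independent of $q$ and $x^0$. We use the convention $\ln0=-\infty$.

\begin{theorem}\label{rate}
Let $C$ be polyhedral, $\rho,\eta>0$, and $x^0\in\R^n$. Suppose that alternative {\rm(a)} of Theorem~\ref{main} holds, as it does when $f$ is bounded below on $C$. Then
\begin{equation}\label{exponent}
\limsup_{t\to+\infty}\frac1t\ln\|x(t)-\bar x\|\le-\frac{\lambda_*}{\rho\eta}.
\end{equation}
More precisely, either this upper limit is at most $-1/\eta$, or there are $\lambda\in\Sigma\cap(0,\rho)$, $v\ne0$, and $\varepsilon>0$ such that
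\begin{equation}\label{expansion}
x(t)=\bar x+e^{-\lambda t/(\rho\eta)}\big(v+O(e^{-\varepsilon t})\big).
\end{equation}
If $C$ has a vertex and is not a singleton, then for every $Q$, $\rho$, and $\eta$ there are $q$ and $x^0\in C$ for which~\eqref{exponent} is an equality.
\end{theorem}

\begin{proof}
Let $K=T_C(\bar x)\cap\nabla f(\bar x)^\perp$ and $h(t)=x(t)-\bar x$. By Lemma~\ref{poly}(b), as long as $h$ is small, system~\eqref{DS} is equivalent to
\begin{equation}\label{local}
\dot h=P_K(h-Qh)-h .
\end{equation}
Since $h(t)\to0$, Lemma~\ref{cone} shows that $\lambda:=-\limsup_{t\to+\infty}t^{-1}\ln\|h(t)\|$ lies in $(0,+\infty]$. It matters here that the lemma allows infeasible initial points, because $h(t)$ need not belong to $K$.

If $\lambda\ge1$, we are in the first case of the theorem. Suppose that $\lambda<1$, and set $\tau=(1-\lambda)t$ and $y(\tau)=e^{\lambda t}h(t)$. As $P_K$ is positively homogeneous,~\eqref{local} becomes
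\[
\frac{dy}{d\tau}=P_K(y-Q_\lambda y)-y,\qquad Q_\lambda=\frac{Q-\lambda I}{1-\lambda}.
\]
Lemma~\ref{cone} applies to this system too. By the choice of $\lambda$, we have $\limsup_{\tau\to+\infty}\tau^{-1}\ln\|y(\tau)\|=0$. This rules out both exponential growth and exponential decay to zero. So $y$ converges exponentially to a nonzero KKT point $v$ of $\frac12\ip{Q_\lambda y}{y}$ on $K$, which is~\eqref{expansion}.

Let $K'$ be the face of $K$ that contains $v$ in its relative interior. Then $Qv-\lambda v$ is orthogonal to $\operatorname{span}K'$. Since $K$ is a face of $T_C(\bar x)$, so is $K'$. Thus $K'=T_F(\bar x)$ for a face $F$ of $C$, and $\operatorname{span}K'=L_F$. Hence $\lambda\in\Sigma$, and~\eqref{exponent} follows.

For the last assertion, if $\lambda_*<1$, choose a face $F$ and an eigenvector $v\in L_F$ of $P_{L_F}Q$ for $\lambda_*$. If $\lambda_*=1$, let $F$ be a vertex. Write $C=\{x\mid Ax\ge b\}$ and take $\bar x$ in the relative interior of $F$. Choose $q$ so that $\nabla f(\bar x)^\top$ is the sum of the rows of $A$ active at $\bar x$. Then $\bar x\in C_*$ and $K=L_F$. In the first case, $h(t)=\delta e^{-\lambda_*t}v$ solves~\eqref{local}, and we take $\delta>0$ small. In the second case $K=\{0\}$, so $h(t)=e^{-t}(x^0-\bar x)$ for every $x^0\in C\setminus\{\bar x\}$ near $\bar x$. Both trajectories give equality in~\eqref{exponent}.
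\end{proof}

\begin{remark}
The error bound of Lemma~\ref{poly}(a) does not extend to~\eqref{QP}, and~\eqref{wL} has no counterpart below the level $c$. Take $f(x)=x_1+x_2x_3$ on $C=\{x\mid x_1^2\le x_2,\ x_3\ge1\}$, a lifted form of Broughton's polynomial $x_1+x_1^2x_3$. Here $f\ge-\frac14$ and $C_*=\{(-\frac12,\frac14,1)\}$. At $z=(-\frac1{2s},\frac1{4s^2},s)$ with $s\ge2$, one finds
\[
f(z)=-\frac1{4s},\qquad\|r(z)\|=\sqrt{2G(z)}=\frac1{4s^2}.
\]
So $r(z)\to0$ while $d(z,C_*)\to+\infty$, and $(1+\|z\|)\sqrt{G(z)}=O(|f(z)|)$.
\end{remark}

\begin{remark}
Theorem~\ref{main} implies that a finite infimum in~\eqref{QP} is attained. Indeed, the semialgebraic set $C_*$ has finitely many components. Each is connected by semialgebraic paths, and the derivative of $f$ along such a path vanishes except at finitely many points. So $f(C_*)$ is finite. Moreover, every $x^0\in C$ flows to some $\bar x\in C_*$ with $f(\bar x)\le f(x^0)$. For quadratic $g$, this recovers the theorem of Luo and Zhang~\cite{LZ}. We claim no priority for the existence statement with general $g$; compare~\cite{FWext}.
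\end{remark}

\begin{remark}
Theorems~\ref{main} and~\ref{Loj} also hold when $C=C_0+D$, where $C_0$ is compact, convex, and semialgebraic and $D$ is a polyhedral cone. Steps~1 and~2 above apply to any closed convex semialgebraic set. Write $p(s)=u(s)+y(s)$ with $u(s)\in C_0$ and $y(s)\in D$, so that $s^{-\alpha}y(s)\to d\in D$. Each linear form defining $D$ either vanishes at $d$ or tends to $+\infty$ along $y(s)$. Hence $p(s)-d\in C$ for large $s$, contradicting~\eqref{block}.
\end{remark}

\section{Examples}\label{S4}

\subsection{First example}

With two convex quadratic constraints, even the conclusion $d(x(t),C_*)\to0$ of~\cite{Thieu} can fail for a solvable problem. We modify the nonattainment example of Luo and Zhang~\cite{LZ} so that the minimum is attained.

\begin{example}\label{ex1}
Let $\rho,\eta>0$ be arbitrary, and let
\[
f(x)=x_3x_4-2x_1x_2+2x_1-x_1^2,\qquad C=\{x\in\R^4\mid0\le x_1\le3,\ x_1^2\le x_3,\ x_2^2\le x_4\}.
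\]
On $C$ we have
\begin{equation}\label{lower}
f(x)\ge(x_1x_2-1)^2-(x_1-1)^2\ge-4,
\end{equation}
and $(3,\frac13,9,\frac19)$ is the unique solution.

Let $x$ be a KKT point with $x_1>0$. Then $x_3>0$, and stationarity in $(x_2,x_4)$ gives $x_2=x_1/x_3$ and $x_4=x_2^2>0$. Stationarity in $x_3$ then forces $x_3=x_1^2$, so $x_2=1/x_1$. The derivative of $f$ along $(1,0,2x_1,0)$ equals $2-2x_1$, and it must vanish if $x_1<3$. Hence $x_1\in\{1,3\}$.

A KKT point with $x_1=0$ and $x_2>1$ would have $x_4>0$, hence $x_3=0$. The derivative along the tangent vector $(1,0,0,0)$ would then be $2-2x_2<0$, which is impossible. Altogether,
\begin{equation}\label{kkt}
C_*\subset\{x\mid x_1\in\{0,1,3\},\ x_2\le1\}.
\end{equation}

Start from $x^0=(\frac12,2,\frac14,4)\in C$. By~\eqref{descent}, $f(x(t))\le f(x^0)=-\frac14$. By~\eqref{lower}, $f\ge0$ at the feasible points with $x_1\in\{0,1\}$. So $0<x_1<1$ along the trajectory and at each of its cluster points.

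Suppose that $x(t_k)\to\bar x$ with $t_k\to+\infty$. After normalization,~\eqref{descent} shows that $G(x(t))$ and $\|\dot x(t)\|^2$ are integrable. Then $x(t_k+\cdot)\to\bar x$ uniformly on $[0,1]$, and $G(\bar x)=\lim_k\int_{t_k}^{t_k+1}G(x(t))\,dt=0$. Thus $\bar x\in C_*$, contrary to~\eqref{kkt}. Therefore $\|x(t)\|\to+\infty$.

Finally, $x_3x_4+\frac14\le2x_1x_2$ along the trajectory. On any set of times where $x_2$ is bounded, this inequality keeps $x_1$ and $x_2$, and hence $x_3$ and $x_4$, away from zero. It also bounds $x_3x_4$, so $x$ is bounded there. Consequently $x_2(t)\to+\infty$, and~\eqref{kkt} gives
\[
\lim_{t\to+\infty}d(x(t),C_*)=+\infty .
\]
\end{example}

\subsection{Second example}

With a nonlinear constraint, the exponent $\sigma$ in Theorem~\ref{main} can be arbitrarily small.

\begin{example}
Let $k\ge4$ be even, $f(x)=x_2$, $C=\{x\in\R^2\mid x_1^k\le x_2\}$, $\rho=\eta=1$, and $x_1^0>0$. The origin is the only KKT point, so $x(t)\to0$ by Theorem~\ref{main}. The point $p=P_C(x_1,x_2-1)$ also tends to $0$, and it satisfies
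\[
x_1-p_1=\mu k\,p_1^{k-1},\qquad\mu=1+p_2-x_2\ge0 .
\]
Thus $p_1$ lies between $0$ and $x_1$. So $|\dot x_1|\le|x_1|$, and $x_1$ stays positive. Since $\mu\to1$ and $p_1/x_1\to1$, we get $\dot x_1=-(k+o(1))x_1^{k-1}$. Integration yields
\[
x_1(t)\sim\big(k(k-2)t\big)^{-1/(k-2)}.
\]
\end{example}

\section{Concluding Remarks}\label{S5}

Under linear constraints and one convex polynomial constraint, a trajectory of~\eqref{DS} can fail to converge only by driving the objective to $-\infty$. This is no longer true with two convex quadratic constraints. Under linear constraints alone, the optimal exponential rate is determined by $\rho$, $\eta$, and the eigenvalues of $Q$ on the faces of the feasible set.

Two questions are left open. Our proof gives no explicit value of $\sigma$ in Theorem~\ref{main}, and it would be useful to know the best value in terms of $n$ and $\deg g$. We also do not know whether~\eqref{wL} yields boundedness of the trajectories for inertial versions of~\eqref{DS}.

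\end{document}
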